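# On the Optimal Stationary-Point Hitting Time of Stochastic Gradient Langevin Dynamics in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) is stochastic gradient descent (SGD) with injected Gaussian noise. Chen, Du and Tong (2020) proved that it hits approximate stationary points quickly when the noise is weak, and, separately, that it eventually visits every small ball. We ask whether the second property can speed up the first. In every fixed dimension it can. For objectives with Lipschitz gradient and Hessian on $\mathbb R^d$, $d\ge3$, we show that the worst-case hitting time of optimally tuned SGLD to first or second order $\epsilon$-stationary points is
$$\tilde\Theta\Big(\epsilon^{-\max\{\frac72,\;4-\frac{4}{d-2}\}}\Big).$$
This improves the known $\tilde O(\epsilon^{-4})$ bounds polynomially, and the exponent changes form at dimension ten. The injected noise is essential: SGD, and SGLD with noise level at most $\epsilon$, need $\tilde\Omega(\epsilon^{-4})$ iterations already in dimension three. Without a Lipschitz Hessian, no noise level gives a polynomial gain.

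## 1 Introduction

Noise is often added to stochastic gradient methods to help them leave saddle points and explore a nonconvex landscape. We study SGLD, which minimizes $F(x)=\mathbb E_{\omega\sim\pi}f(x,\omega)$ over $\mathbb R^d$ through the iteration
$$X_{n+1}=X_n-\eta_{n+1}\nabla f(X_n,\omega_{n+1})+\delta\sqrt{\eta_{n+1}}\,\zeta_{n+1}.\tag{1.1}$$
The samples $\omega_n\sim\pi$ and the vectors $\zeta_n\sim\mathcal N(0,I_d)$ are all independent. We call $\delta\ge0$ the noise level. The choice $\delta=0$ gives SGD.

Chen, Du and Tong (2020) established two kinds of results for (1.1). First, with $\delta=O(\epsilon)$, some iterate has gradient norm at most $\epsilon$ within $O(\epsilon^{-4})$ steps, and with still weaker noise a second order stationary point is hit in polynomial time. Second, SGLD is ergodic on coercive objectives: it reaches the $\epsilon$-ball around any given point, although their bound on the time is exponential in $1/\epsilon$. They observe that the injected noise plays no role in their first order bound, which holds for SGD as well.

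The condition $\delta=O(\epsilon)$ makes a *typical* iterate nearly stationary. A hitting time needs only *one* such iterate. At a higher noise level SGLD tolerates larger steps and descends faster. It then fluctuates too widely around a minimum to stay stationary, but ergodicity may carry it through the stationary set by chance. This suggests a question: can ergodicity shorten the stationary-point hitting time, and what is the best hitting time over all noise levels and step sizes?

We answer this for every fixed $d\ge3$, up to logarithmic factors. The optimal worst-case hitting time is $\epsilon^{-p}$, with the following exponents.

| Method | $3\le d\le10$ | $d\ge10$ |
|---|---|---|
| SGLD with the best noise level | $p=7/2$ | $p=4-\frac4{d-2}$ |
| SGD, or SGLD with $\delta\le\epsilon$ | $p\ge4$ | $p\ge4$ |

The first row is attained with $\delta\approx\epsilon^{3/4}$ for $d\le10$ and $\delta\approx\epsilon^{1-2/(d-2)}$ for $d\ge10$. The upper bound holds for second order stationary points, and it needs only a fourth moment of the gradient noise. The lower bound holds for first order stationary points, every noise level, and all step sizes $\eta_0n^{-\alpha}$ with $\eta_0\le\frac12$ and $0\le\alpha\le1$. In particular, injected noise gives a polynomial speedup over SGD even for first order stationarity.

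### 1.1 Preliminaries and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\eta_{i:n}=\sum_{j=i}^n\eta_j$. The symbols $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on the first $n$ steps. The gradient noise is $\xi_{n+1}=\nabla f(X_n,\omega_{n+1})-\nabla F(X_n)$.

Positive constants $c,C$ depend only on $d$ and may change between lines. **The accuracy $\epsilon$ is always below a threshold that depends only on $d$.** We set
$$\ell=\log(1/\epsilon),\qquad\lambda=\sqrt\epsilon,\qquad D=\max\{d,10\},\qquad\delta_*=\epsilon^{1-\frac2{D-2}}\le\epsilon^{3/4}.$$
The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and powers of $\ell$.

**Definition 1.1.** A point $x$ is a first order stationary point (FOSP) if $\|\nabla F(x)\|\le\epsilon$. It is a second order stationary point (SOSP) if also $\nabla^2F(x)\succeq-\lambda I$. The first times $n\ge0$ at which $X_n$ is such a point are $\tau_{fosp}$ and $\tau_{sosp}$.

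A *problem* consists of $f$, $\pi$ and a starting point $X_0$. We normalize its constants to one.

**Assumption 1.2.** $F$ is nonnegative and $C^2$, and $F(X_0)\le1$. For all $x$,
$$\|\nabla^2F(x)\|\le1,\qquad\mathbb E\nabla f(x,\omega)=\nabla F(x),\qquad\mathbb E\|\nabla f(x,\omega)-\nabla F(x)\|^4\le1.$$

**Assumption 1.3.** $\|\nabla^2F(x)-\nabla^2F(x')\|\le\|x-x'\|$ for all $x,x'$.

A deterministic step size sequence is *admissible* if $\frac12\ge\eta_1\ge\eta_2\ge\dots>0$ and $n\eta_n$ is nondecreasing. In that case
$$\eta_{1:N}\le N\eta_N(1+\log N).\tag{1.2}$$

### 1.2 Organization

Section 2 discusses earlier work. Section 3 gives the upper bound, Section 4 the matching lower bounds, and Section 5 the limitations. The remaining proofs are in Appendices A and B.

## 2 Related Works

Zhang, Liang and Charikar (2017) bounded hitting times of SGLD through a restricted Cheeger constant. Chen, Du and Tong (2020) gave a direct analysis, which Huang and Becker (2021) adapted to variance reduction. The best earlier bounds that we know for the iterates of (1.1) to reach an SOSP are due to Jin et al. (2021), whose perturbed SGD is (1.1) with a constant step. Under sub-Gaussian noise they obtain $\tilde O(\epsilon^{-4})$ for Lipschitz stochastic gradients, and an extra factor $d$ otherwise. Their bounds are designed for high dimension, while ours improve the exponent in each fixed dimension.

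Fang, Lin and Zhang (2019) obtain $\tilde O(\epsilon^{-7/2})$ in any dimension for an *average* of the iterates. Drori and Shamir (2020) show that without aggregation SGD needs $\Omega(\epsilon^{-4})$ steps, even for convex quadratics with Gaussian noise, when the dimension may grow with $1/\epsilon$. Our results describe the ground between these two: the unaveraged iterates of SGLD attain the exponent $7/2$ exactly when $d\le10$. Low dimension is also known to help specially designed algorithms with exact oracles (Vavasis, 1993; Bubeck and Mikulincer, 2020).

Several tools are borrowed. Cutting the trajectory at exits from balls of radius about $\sqrt\epsilon$ follows Fang, Lin and Zhang (2019). Lemma A.3 is a second moment version of the coupling of Jin et al. (2021). Bounding a hitting probability by a ratio of occupation times is classical potential theory. Slow diffusion in a channel of varying width is known in physics as an entropic barrier (Zwanzig, 1992).

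The main new ingredients are a hitting estimate that is uniform over degenerate Hessians and arbitrary gradient noise (Lemma 3.1), and an entropic barrier for the discrete chain that contains no stationary point (Appendix B.2).

## 3 Hitting Time to Second Order Stationary Points

### 3.1 Warm Up: A Continuous Time Analysis

This subsection is heuristic. Gradient noise adds variance up to $\eta$ per unit time. So SGLD resembles the diffusion $dX_t=-\nabla F(X_t)dt+\delta\,dW_t$ when $\eta\ll\delta^2$, and a unit of time costs about $\delta^{-2}$ iterations.

Descending a slope of steepness $2\epsilon$ takes time of order $\epsilon^{-2}$. In the bowl $F(x)=\|x\|^2/2$, the diffusion settles at distance about $\delta$ from the origin. From there it enters the $\epsilon$-ball with probability about $(\epsilon/\delta)^{d-2}$ per unit time. The number of iterations should therefore be
$$\delta^{-2}\big(\epsilon^{-2}+(\delta/\epsilon)^{d-2}\big).$$
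The two terms balance at $\delta=\epsilon^{1-2/(d-2)}$.

There is a second constraint. A quadratic model predicts the gradient to accuracy $\epsilon$ on a ball of radius $\sqrt\epsilon$. A drift of size $\epsilon$ crosses this ball in time $\epsilon^{-1/2}$, during which the noise moves the process by $\delta\epsilon^{-1/4}$. The drift dominates if $\delta\le\epsilon^{3/4}$. The smaller of the two thresholds is $\delta_*$.

### 3.2 Hitting a Small Gradient in the Quadratic Model

For the rest of this section and in Appendix A, the parameters satisfy
$$\epsilon\le\delta\le\delta_*\ell^{-6},\qquad\eta_n\equiv\eta=\delta^2/\ell.\tag{3.1}$$
Write $w_n=-\eta\xi_n+\delta\sqrt\eta\,\zeta_n$. The next lemma concerns the gradient of a quadratic with Hessian $H$, driven by this noise.

**Lemma 3.1.** Suppose Assumption 1.2 and (3.1) hold. Let $H$ be symmetric with eigenvalues in $[-\lambda/2,1]$, let $M=\lceil1/(\lambda\eta)\rceil$, and let
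$$G_{k+1}=(I-\eta H)G_k+Hw_{k+1}.$$
If $G_0$ is deterministic and $\|(I-\eta H)^mG_0\|\le\epsilon/\ell$ for $M/2\le m\le M$, then
$$\mathbb P\Big(\min_{k\le M}\|G_k\|\le\epsilon/2\Big)\ge c\,\epsilon^{3/2}.$$

The gradient noise moves $G_k$ by far more than $\epsilon$ and may depend on the past, so it cannot be treated as a small error. We use a Gaussian test function that absorbs it.

*Proof.* Work in an eigenbasis of $H$, with eigenvalues $\mu_i$. Put $a_i=1-\eta\mu_i$ and $b=\ell\delta/\epsilon$. By (3.1), $1\le b^{D-2}\le\epsilon^{-2}$, $b^2\le\epsilon^{-1/2}$ and $\eta b^2\le1$. Define
$$v_i(m)=1+b^2\eta\mu_i^2\sum_{j<m}a_i^{2j},\qquad c_m=\prod_{i=1}^dv_i(m)^{-1/2},$$
$$q_m(z)=\frac{\ell^2}{2\epsilon^2}\sum_i\frac{a_i^{2m}z_i^2}{v_i(m)},\qquad\psi_m(z)=c_m^{1+1/\ell}e^{-q_m(z)}.$$

*Step 1: a submartingale.* Integrating over $\zeta_{k+1}$ gives
$$\mathbb E_k\psi_m(G_{k+1})=c_m^{1/\ell}c_{m+1}\,\mathbb E_k\exp\Big(-\frac{\ell^2}{2\epsilon^2}\sum_i\frac{a_i^{2m}(a_iG_{k,i}-\eta\mu_i\xi_{k+1,i})^2}{v_i(m+1)}\Big).$$
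We have $\mathbb E_k\xi_{k+1}=0$ and $\mathbb E_k\xi_{k+1,i}^2\le1$. So the conditional mean of the exponent is at least
$$-q_{m+1}(G_k)-\frac{\eta}{\delta^2}\sum_i\frac{v_i(m+1)-v_i(m)}{2v_i(m+1)}\ \ge\ -q_{m+1}(G_k)+\frac1\ell\log\frac{c_{m+1}}{c_m}.$$
Jensen's inequality yields $\mathbb E_k\psi_m(G_{k+1})\ge\psi_{m+1}(G_k)$. Thus $(\psi_{m-k}(G_k))_{k\le m}$ is a submartingale.

*Step 2: the variances.* For $m\le M$, up to absolute constants,
$$v_i(m)\asymp1+b^2|\mu_i|\min\{1,|\mu_i|\eta m\}.\tag{3.2}$$
For $\mu_i>0$ this follows by summing the geometric series. For $\mu_i\le0$ it follows from $1\le a_i^{2j}\le e^2$ and $|\mu_i|\eta M\le1$. In particular $v_i(M)\le1/\epsilon$, so $c_M\ge\epsilon^{d/2}$ and $c_M^{1/\ell}\ge e^{-d/2}$.

Let $j\le M$ and $s=\eta j$. By (3.2), $v_i(M)/v_i(j)\le C$ if $|\mu_i|s\ge1$. Otherwise
$$\frac{v_i(M)}{v_i(j)}\le C\Big(1+\frac{b^2|\mu_i|}{1+b^2\mu_i^2s}\Big)\le C\big(1+\min\{b^2,bs^{-1/2}\}\big).$$
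Since $d\le D$ and $D>4$,
$$\eta\sum_{j=0}^M\frac{c_j}{c_M}\le C\Big(\eta M+\eta b^D+\int_0^\infty\min\{b^D,b^{D/2}s^{-D/4}\}\,ds\Big)\le C(\eta M+b^{D-2}).\tag{3.3}$$

*Step 3: stopping.* Let $\sigma$ be the first $k$ with $\|G_k\|\le\epsilon/2$. For $M/2\le m\le M$ we have $q_m(G_0)\le\frac12$, so $\psi_m(G_0)\ge c\,c_M$. Optional stopping at $\sigma\wedge m$ gives
$$c\,c_M\le\mathbb E[c_{m-\sigma};\,\sigma\le m]+e^{-\ell^2/8}.$$
The last term is at most half of the left side. Summing over $m$ gives $cMc_M\le\mathbb P(\sigma\le M)\sum_{j=0}^Mc_j$. By (3.3),
$$\mathbb P(\sigma\le M)\ge\frac{c}{1+\lambda b^{D-2}}\ge c\,\epsilon^{3/2}.\qquad\blacksquare$$

### 3.3 Hitting Time of SOSP

**Theorem 3.2.** Let $d\ge1$. Suppose Assumptions 1.2 and 1.3 hold, and choose $\delta,\eta$ as in (3.1). Then for every $\rho\in[\epsilon^{1/5},1)$,
$$\mathbb P\Big(\tau_{sosp}>\frac{C\ell^7}{\rho\,\epsilon^2\delta^2}\Big)\le\rho.$$
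For $\delta=\delta_*\ell^{-6}$, the bound is $C\rho^{-1}\ell^{19}\epsilon^{-4+4/(D-2)}$ iterations.

The choice $\delta=\epsilon$ recovers the rate $\tilde O(\epsilon^{-4})$, and the bound improves as the noise grows. The proof, in Appendix A, cuts the trajectory into blocks. In each block either the objective decreases in expectation by about $\epsilon^{3/2}$, or Lemma 3.1 gives a chance of order $\epsilon^{3/2}$ to hit an SOSP. So $\tilde O(\epsilon^{-3/2})$ blocks suffice.

## 4 Lower Bounds for First Order Stationary Points

### 4.1 Warm Up: A Barrier without Stationary Points

The constraint $\delta\le\epsilon^{3/4}$ came from a Taylor expansion. We explain heuristically why it cannot be removed. Let $T=\delta^2/2$ and
$$F(x,y)=-2\epsilon x+\tfrac12k(x)\|y\|^2,\qquad(x,y)\in\mathbb R\times\mathbb R^2.$$
If $y$ equilibrates quickly, then $x$ moves in the effective potential $-2\epsilon x+T\log k(x)$.

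Over a distance $T/\epsilon$ the slope gains only $2T$. Over the same distance, $k$ can rise from about $\epsilon^2/T$ to a value $\kappa$ without creating an FOSP. Repeating this pattern slows the descent by a factor $\kappa T/\epsilon^2$, which cancels the benefit of steps of size $T$. The descent then costs $\kappa\epsilon^{-4}$ iterations. Once $\delta\gg\epsilon^{3/4}$, a Lipschitz Hessian permits $\kappa=\sqrt\epsilon$. A Lipschitz gradient alone permits $\kappa=1$.

### 4.2 Discrete Time Obstacles

Five problems together cover all choices of parameters. The first uses gradient noise to keep the iterates on a ring around the minimum. The other four have exact gradients.

**Lemma 4.1.** Let $d\ge3$, $\kappa\in\{\sqrt\epsilon,1\}$ and $N\le\epsilon^{-4}$. Let the step sizes be admissible, and put $t=\eta_{1:N}$. There is a constant $K$ for which each condition below implies that some problem has $\mathbb P(\tau_{fosp}\le N)\le\frac14$. The problem satisfies Assumption 1.2, and also Assumption 1.3 if $\kappa=\sqrt\epsilon$.

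- **(a) Ring:** $\eta_N\ge\ell^3\max\{\delta,\epsilon\}^2$.
- **(b) Slope:** $\delta\le1$ and $t\le\epsilon^{-2}/\ell$.
- **(c) Bowl:** $0<\delta\le1$ and $t\le(\delta/\epsilon)^{d-2}/\ell$.
- **(d) Cone:** $\delta\ge\epsilon^{1/6}$ and $N\le(\kappa\epsilon^{-5/3})^d\ell^{-d-1}$.
- **(e) Channel:** $\ell^6\epsilon/\sqrt\kappa\le\delta\le\epsilon^{1/6}$ and $t\le\ell^{-K}\kappa\delta^2\epsilon^{-4}$.

The proof is in Appendix B.

### 4.3 The Optimal Hitting Time

**Theorem 4.2.** Let $d\ge3$. There is a constant $C_0$ such that the following hold for every $\delta\ge0$ and all admissible step sizes.

1. Let $\bar\delta=\min\{\max\{\delta,\epsilon\},\delta_*\}$. Some problem satisfying Assumptions 1.2 and 1.3 has
$$\mathbb P\big(\tau_{fosp}\le\ell^{-C_0}\epsilon^{-2}\bar\delta^{-2}\big)\le\tfrac14.$$
2. Some problem satisfying Assumption 1.2 has $\mathbb P(\tau_{fosp}\le\ell^{-C_0}\epsilon^{-4})\le\frac14$.

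*Proof.* Let $(\kappa,\delta_c)=(\sqrt\epsilon,\delta_*)$ in part 1 and $(\kappa,\delta_c)=(1,\epsilon)$ in part 2. In both parts, put $\bar\delta=\min\{\max\{\delta,\epsilon\},\delta_c\}$ and $N=\lfloor\ell^{-C_0}\epsilon^{-2}\bar\delta^{-2}\rfloor$, with $C_0$ large.

If $\delta\ge\epsilon^{1/6}$, the cone applies. Indeed, in part 1 we have $(\kappa\epsilon^{-5/3})^d=\epsilon^{-7d/6}$, which equals $\epsilon^{-2}\delta_*^{-2}$ for $d=3$ and exceeds $\epsilon^{-4}$ for $d\ge4$. In part 2 it is at least $\epsilon^{-5}$.

Now suppose $\delta<\epsilon^{1/6}$ and the ring does not apply. By (1.2),
$$t\le5\ell^{4-C_0}\epsilon^{-2}\big(\max\{\delta,\epsilon\}/\bar\delta\big)^2.$$
If $\delta\le\ell^6\delta_c$, the slope applies. Otherwise $t\le5\ell^{4-C_0}\epsilon^{-2}(\delta/\delta_c)^2$.

In part 2, and in part 1 with $d\le10$, we have $\delta_c^2=\epsilon^2/\kappa$, so the channel applies. In part 1 with $d>10$,
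$$\epsilon^{-2}(\delta/\delta_*)^2\le\epsilon^{-2}(\delta/\delta_*)^{d-2}=(\delta/\epsilon)^{d-2},$$
so the bowl applies. ∎

Let $\tau$ be either $\tau_{fosp}$ or $\tau_{sosp}$. Define $N_d(\epsilon,\delta)$ as the least $N$ for which some admissible step sizes achieve $\mathbb P(\tau\le N)\ge\frac12$ on every problem satisfying Assumptions 1.2 and 1.3. Since $\tau_{fosp}\le\tau_{sosp}$, Theorems 3.2 and 4.2 give the following.

**Corollary 4.3.** For each $d\ge3$,
$$\inf_{\delta\ge0}N_d(\epsilon,\delta)=\tilde\Theta\Big(\epsilon^{-\max\{\frac72,\;4-\frac4{d-2}\}}\Big).$$
Moreover, $N_d(\epsilon,\delta)=\tilde\Theta(\epsilon^{-2}\delta^{-2})$ for $\epsilon\le\delta\le\delta_*\ell^{-6}$, and $N_d(\epsilon,\delta)=\tilde\Omega(\epsilon^{-4})$ for $0\le\delta\le\epsilon$.

## 5 Conclusion and Discussions

We have found the optimal exponent of the stationary-point hitting time of SGLD in every fixed dimension $d\ge3$. It is attained at a noise level for which typical iterates need not be stationary. Below dimension ten the gain is limited by entropic barriers during the descent. Above dimension ten it is limited by the difficulty of hitting a small ball.

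Our results bound the first visit to a stationary point, and they do not identify which iterate makes it. We have not optimized the logarithms or the dependence of the constants on $d$, and the gain $\epsilon^{4/(d-2)}$ disappears once $d$ is of order $\log(1/\epsilon)$. Theorem 3.2 covers $d=1,2$, but we have no matching lower bound there. Adaptive or cyclic step sizes and noise levels also remain open.

## Appendix A: Technical Proofs of the SOSP Hitting Analysis

### A.1 Blocks and preliminary lemmas

Put $r=\lambda\ell^{-2}$ and $r_0=\lambda\ell^{-4}$. We split time into consecutive blocks with endpoints $0=o_0<o_1<\cdots$. For a block starting at $o$, write
$$x=X_o,\qquad g=\nabla F(x),\qquad H=\nabla^2F(x)=H_+-H_-,\qquad\bar Y_k=-\eta\sum_{j<k}(I-\eta H)^jg,$$
where $H_\pm\succeq0$ are the positive and negative parts of $H$.

- If $\|H_-\|>\lambda/2$, the block is a *saddle block*. Set $\gamma=\|H_-\|$ and $M=\lceil2\ell/(\gamma\eta)\rceil$.
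- Otherwise set $\gamma=\lambda$ and $M=\lceil1/(\lambda\eta)\rceil$. The block is a *slope block* if $\|\bar Y_M\|\ge2r$, and a *flat block* if not.

The radius of a flat block is $3r$, and that of the other blocks is $r$. The block ends at the first time $o'$ at which $\|X_{o'}-x\|$ exceeds the radius or $o'=o+M$. It *exits* if $\|X_{o'}-x\|$ exceeds the radius. In all cases,
$$\lambda/2\le\gamma\le1,\qquad\|H_-\|\le\gamma,\qquad\eta M\le3\ell/\gamma.$$

To remove the fluctuations from the trajectory, define $Z_0=0$ and
$$Z_{n+1}=A_nZ_n+w_{n+1},\qquad A_n=I-\eta(H_++\lambda I)\quad(o\le n<o').$$
Then $V_n=X_n-Z_n$ satisfies
$$V_{n+1}=V_n-\eta\big(\nabla F(X_n)-(H_++\lambda I)Z_n\big).\tag{A.1}$$
Let $\tau_Z=\min\{n:\|Z_n\|>r_0\}$. In this appendix, $\tau=\tau_{sosp}\wedge\tau_Z$.

**Lemma A.1.** For $N\ge1$, $\mathbb P(\tau_Z\le N)\le N\eta\epsilon^{5/2}$.

*Proof.* Let $u=\lambda\ell^{-11/2}$ and $\phi(z)=\exp\sqrt{1+\|z\|^2/u^2}$. Then $\|\nabla\phi\|\le\phi/u$ and $\|\nabla^2\phi\|\le2\phi/u^2$. Hence
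$$\phi(z+w)\le\phi(z)+\langle\nabla\phi(z),w\rangle+\phi(z)u^{-2}\|w\|^2e^{\|w\|/u}.$$

Define $w_n'$ by replacing $\xi_n$ with $\xi_n1\{\eta\|\xi_n\|\le u\}$ in $w_n$. Let $Z_0'=0$ and $Z_{n+1}'=A_nZ_n'+w_{n+1}'$. We have
$$\|\mathbb E_nw_{n+1}'\|\le\eta^2/u,\qquad\mathbb E_n\|w_{n+1}'\|^2e^{\|w_{n+1}'\|/u}\le C\eta\delta^2.$$
By (3.1), $\eta\le\delta^2\le u^2\lambda/\ell$. Therefore
$$\mathbb E_n\phi(Z_{n+1}')\le(1+C\eta\lambda/\ell)\,\phi(A_nZ_n').$$

Since $\|A_n\|\le1-\eta\lambda$, we have $\phi(A_nz)\le e^{-\eta\lambda/3}\phi(z)$ for $\|z\|\ge u$, and $\phi(A_nz)\le\phi(z)\le5$ otherwise. Thus $\mathbb E_n\phi(Z_{n+1}')\le\phi(Z_n')+1$. Optional stopping, and a union bound for the truncations, give
$$\mathbb P(\tau_Z\le N)\le(N+3)e^{-r_0/u}+N\eta^4/u^4.$$
The claim follows from $r_0/u=\ell^{3/2}$, $\eta\ge\epsilon^2/\ell$ and $\eta^3/u^4\le\epsilon^{5/2}\ell^{-17}$. ∎

**Lemma A.2.** For any block with $o<\tau$,
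$$F(V_{o'\wedge\tau})-F(V_o)\le-\frac{\gamma}{6\ell}\|V_{o'\wedge\tau}-V_o\|^2+48\gamma\epsilon\ell^{-7}.$$

*Proof.* Let $o\le n<o'\wedge\tau$. The segment from $V_n$ to $X_n$ lies within $4r$ of $x$. By (A.1) and Assumption 1.3, $V_{n+1}-V_n=-\eta(\nabla F(V_n)+e_n)$ with
$$\|e_n\|\le(4r+\|H_-\|+\lambda)r_0\le4\gamma r_0.$$
Smoothness, Young's inequality and $\eta\le\frac12$ give
$$F(V_{n+1})-F(V_n)\le-\frac{\|V_{n+1}-V_n\|^2}{2\eta}+\eta\|e_n\|^2.$$
Sum over the at most $M$ steps, and use Cauchy–Schwarz and $\eta M\le3\ell/\gamma$. ∎

### A.2 The three types of blocks

**Lemma A.3.** A saddle block exits with conditional probability at least $\frac13$.

*Proof.* Condition on the past and take $o=0$. Let $v$ be a unit vector with $Hv=-\gamma v$. Run a second copy $X'$ of SGLD from $x$, with the same samples $\omega_k$ and with $\zeta_k'=\zeta_k-2\langle v,\zeta_k\rangle v$. Denote its gradient noise by $\xi_k'$. Let $\sigma$ be the first time either copy is farther than $r$ from $x$.

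The difference $\Delta_k=X_k-X_k'$ satisfies
$$\Delta_{k+1}=(I-\eta H)\Delta_k+2\delta\sqrt\eta\langle v,\zeta_{k+1}\rangle v-\eta(\xi_{k+1}-\xi_{k+1}')-\eta E_k\Delta_k,$$
with $\|E_k\|\le r$ for $k<\sigma$. Write $\Delta_k=P_k+Q_k+S_k$ for the accumulated contributions of the last three terms, in that order. Put
$$\beta=1+\eta\gamma=\|I-\eta H\|,\qquad s^2=\eta\sum_{j=1}^M\beta^{-2j},\qquad B=\max_{k\le M}\beta^{-k}\|\Delta_k1_{k<\sigma}\|_{L^2}.$$
Orthogonality of martingale increments for $P_k$ and $Q_k$, and the triangle inequality for $S_k$, give
$$\|P_k\|_{L^2}\le2\delta s\beta^k,\qquad\|Q_k\|_{L^2}\le2\delta s\beta^k\ell^{-1/2},\qquad\|S_k1_{k<\sigma}\|_{L^2}\le r\eta MB\beta^k.$$
Since $r\eta M\le6/\ell$, it follows that $B\le3\delta s$.

Now $P_M=2\delta s\beta^M\chi v$ with $\chi\sim\mathcal N(0,1)$. Also $\beta^M\ge1/\epsilon$ and $s\ge\frac12$, so $2\delta s\beta^M\ge1$. On $\{\sigma>M\}$ we have $\|\Delta_M\|\le2r$. Hence
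$$\|\chi1_{\sigma>M}\|_{L^2}\le2r+\ell^{-1/2}+9/\ell.$$
Consequently
$$\mathbb P(\sigma>M)\le\mathbb P(|\chi|\le\tfrac1{10})+100\|\chi1_{\sigma>M}\|_{L^2}^2\le\tfrac13.$$
The two copies have the same law, so each exits with probability at least $\frac13$. ∎

**Lemma A.4.** Suppose $o<\tau$. In a slope block, either the block exits or $\tau\le o'$. In a flat block, $\mathbb P_o(\tau\le o')\ge c\epsilon^{3/2}$.

*Proof.* For both types, $\eta M\le2/\lambda$ and $\|(I-\eta H)^k\|\le e$ for $k\le M$. Write $\nabla F(X_n)=g+H(X_n-x)+R_n$. Then $\|R_n\|\le5r^2$ whenever $\|X_n-x\|\le3r$. Equation (A.1) becomes
$$V_{n+1}-x=(I-\eta H)(V_n-x)-\eta g-\eta\big(R_n-(H_-+\lambda I)Z_n\big).$$
On $\{\tau>o'\}$, it follows that
$$\|X_n-x-\bar Y_{n-o}\|\le C(r_0+r^2/\lambda)\le r/2\qquad(o\le n\le o').\tag{A.2}$$

Suppose a slope block has $\tau>o'$ and does not exit. Then $o'=o+M$, and (A.2) gives $\|X_{o'}-x\|\ge3r/2$. This contradiction proves the first claim.

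Consider now a flat block. Let $a_i=1-\eta\mu_i>0$ be the eigenvalues of $I-\eta H$. In an eigenbasis, $|\bar Y_{k,i}|=\eta|g_i|\sum_{j<k}a_i^j$. This is nondecreasing in $k$, and it is at least $\eta k|g_i|a_i^k/e$ for $k\le M$. So $\|\bar Y_k\|<2r$ for $k\le M$, and
$$\|(I-\eta H)^kg\|\le4er\lambda\le\epsilon/\ell\qquad(M/2\le k\le M).$$
Define $Y_0=0$, $Y_{k+1}=Y_k-\eta(g+HY_k)+w_{o+k+1}$, and $G_k=g+HY_k$. By the strong Markov property, Lemma 3.1 applies to $G_k$. It remains to show that $\tau>o'$ forces $\|G_k\|>\epsilon/2$ for all $k\le M$.

Suppose $\tau>o'$. By (A.2) the block does not exit, so $o'=o+M$. For $k\le M$,
$$\nabla F(X_{o+k})-G_k=R_{o+k}-\eta H\sum_{j<k}(I-\eta H)^{k-1-j}R_{o+j}.$$
Since $\eta|\mu_i|\sum_{j<k}a_i^j=|1-a_i^k|\le2$, the right side has norm at most $Cr^2\le\epsilon/2$. Also
$$\nabla^2F(X_{o+k})\succeq-(\lambda/2+3r)I\succeq-\lambda I.$$
As $X_{o+k}$ is not an SOSP, its gradient has norm greater than $\epsilon$. Hence $\|G_k\|>\epsilon/2$. ∎

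### A.3 Proof of Theorem 3.2

Define
$$\Psi_j=F(V_{o_j\wedge\tau})+1\{o_j<\tau\}.$$
Then $\Psi_j\ge0$ and $\Psi_0\le2$. Consider a block with $o=o_j<\tau$.

If $\tau\le o'$, the indicator drops by one. If $\tau>o'$ and the block exits, then $\|V_{o'}-V_o\|\ge r-2r_0\ge r/2$. The negative term in Lemma A.2 then has size at least $\gamma\epsilon\ell^{-5}/24$, which is less than one.

For saddle and slope blocks, Lemmas A.2–A.4 therefore give
$$\mathbb E_o[\Psi_{j+1}-\Psi_j]\le-\tfrac1{72}\gamma\epsilon\ell^{-5}+48\gamma\epsilon\ell^{-7}.$$
For flat blocks they give
$$\mathbb E_o[\Psi_{j+1}-\Psi_j]\le-c\epsilon^{3/2}+48\epsilon^{3/2}\ell^{-7}.$$
Both bounds are at most $-c\epsilon^{3/2}\ell^{-5}$. So the expected number of blocks that start before $\tau$ is at most $C\ell^5\epsilon^{-3/2}$. Each has at most $6\ell/(\lambda\eta)$ steps, and hence
$$\mathbb E\tau\le N_0:=\frac{C\ell^6}{\epsilon^2\eta}=\frac{C\ell^7}{\epsilon^2\delta^2}.$$
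Take $N=2N_0/\rho$. Markov's inequality and Lemma A.1 give
$$\mathbb P(\tau_{sosp}>N)\le\mathbb P(\tau>N)+\mathbb P(\tau_Z\le N)\le\frac\rho2+\frac{C\ell^6\sqrt\epsilon}{\rho}\le\rho.\qquad\blacksquare$$

## Appendix B: Technical Proofs of the Lower Bounds

We prove Lemma 4.1. Notation is local to each construction. In (b)–(e) we take $f=F$. Fix a smooth $\varphi\ge0$ with bounded second and third derivatives and with $\varphi(s)=1-2s$ for $s\le\frac14$.

### B.1 The ring, slope, bowl and cone

**(a) Ring.** Let $(R,\vartheta)$ be polar coordinates for the first two coordinates of $x$, and let $F=R^2/2$. The FOSPs are the points with $R\le\epsilon$.

Choose a smooth $2\pi$-periodic function $S$ of mean zero with $|S'|\le\frac12$, and with equality outside a set of measure $\epsilon^5$ per period. A smoothed triangular wave will do, and $|S|\le2$. Choose a smooth $\chi$ that vanishes near zero, with $0\le\chi(R)\le R$, $|\chi'|\le2$, and $\chi(R)=R$ for $R\ge\epsilon$. With $J=\lceil\epsilon^{-2}\rceil$ and $\omega$ uniform on $[0,2\pi]$, set
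$$f(x,\omega)=F(x)+J^{-1}\chi(R)S(J\vartheta+\omega).$$
The gradient noise has mean zero. Its angular component has size at most $\frac12$, and its radial component at most $4\epsilon^2$. Start at radius $R_*=\sqrt{\eta_N}/4$. Both assumptions hold.

Outside an event of probability $N\epsilon^5\le\epsilon$, the angular noise has size exactly $\frac12$ at every step $n<N\wedge\tau_{fosp}$. For such a step, with $\eta=\eta_{n+1}$,
$$R_{n+1}\ge\sqrt{(1-\eta)^2R_n^2+\eta^2/4}-4\epsilon^2\eta+\delta\sqrt\eta\,\nu_{n+1}.$$
Here $\nu_{n+1}$ is the component of $\zeta_{n+1}$ along the planar part of $X_n-\eta\nabla f(X_n,\omega_{n+1})$, or along a fixed planar direction if that part vanishes. The $\nu_n$ are independent standard normals.

Cauchy–Schwarz with the unit vector $(\sqrt{1-\eta},\sqrt\eta)$ bounds the square root below by $\beta R_n+\eta^{3/2}/2$, where $\beta=(1-\eta)^{3/2}$. Moreover $(1-\beta)R_*\le\frac38\eta^{3/2}$ and $4\epsilon^2\eta\le\frac18\eta^{3/2}$. Hence
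$$R_{n+1}-R_*\ge\beta(R_n-R_*)+\delta\sqrt\eta\,\nu_{n+1}.$$
It follows that $R_n\ge R_*+U_n$ for $n\le N\wedge\tau_{fosp}$, where $U_0=0$ and $U_n$ solves this recursion with equality. Each $U_n$ is a centered Gaussian, and its variance is at most $\delta^2$ because $\beta^2\le1-\eta$. Since $R_*-\epsilon>\ell\delta$,
$$\mathbb P(\tau_{fosp}\le N)\le\epsilon+Ne^{-\ell^2/2}\le\tfrac14.$$

**(b) Slope.** Take $F(x)=\varphi(\epsilon x_1)$ and $X_0=0$. Every FOSP has $x_1>1/(4\epsilon)$. Until that level is crossed, the first coordinate equals $2\epsilon\eta_{1:n}\le1/(8\epsilon)$ plus a martingale of variance at most $t$. Kolmogorov's inequality gives $\mathbb P(\tau_{fosp}\le N)\le64\epsilon^2t\le\frac14$.

**(c) Bowl.** Take $F(x)=\|x\|^2/2$ and $\|X_0\|=1$. The function $\Gamma(x)=\min\{\|x\|^{2-d},\epsilon^{2-d}\}$ is superharmonic, so
$$\mathbb E_n\Gamma(X_{n+1})\le\Gamma((1-\eta_{n+1})X_n)\le(1+C\eta_{n+1})\Gamma(X_n).$$
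The law of $X_n$ is $\mathcal N(p_nX_0,v_nI)$, where $p_n=\prod_{j\le n}(1-\eta_j)$. By induction, $v_n\ge\frac12\delta^2(1-p_n^2)$.

If $p_n^2\ge\frac12$, superharmonicity gives $\mathbb E\Gamma(X_n)\le C$. Otherwise $v_n\ge\delta^2/4$, and local integrability of $\|x\|^{2-d}$ gives $\mathbb E\Gamma(X_n)\le Cv_n^{1-d/2}$. In both cases $\mathbb E\Gamma(X_n)\le C\delta^{2-d}$. Therefore
$$\mathbb P(\tau_{fosp}\le N)\le\epsilon^{d-2}\,\mathbb E\Gamma(X_{N\wedge\tau_{fosp}})\le\epsilon^{d-2}(1+Ct\delta^{2-d})\le\tfrac14.$$

**(d) Cone.** Take $F(x)=2\epsilon\sqrt{\|x\|^2+a^2}$ with $a=C_1\epsilon/\kappa$, and $\|X_0\|=1/(4\epsilon)$. The derivatives of orders one, two and three are bounded by $2\epsilon$, $2\epsilon/a$ and $C\epsilon/a^2$. So the required assumptions hold for a large constant $C_1$. All FOSPs lie in the ball $\mathcal B=\{\|x\|\le a\}$.

Put $R=\epsilon^{-2/3}/\ell$ and fix $1\le n\le N$. Let $i$ be the largest index with $\delta^2\eta_{i+1:n}\ge R^2$, or $i=0$ if there is none. Given $X_i$, let $\mathbb Q$ be the law of steps $i+1,\dots,n$ with the drift removed, and let $L$ be the density of the true law with respect to $\mathbb Q$. The squared drifts, divided by the step variances, sum to at most
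$$4\epsilon^2\eta_{i+1:n}/\delta^2\le4\epsilon^2R^2/\delta^4+2\epsilon^2/\delta^2\le5/\ell^2.$$
Successive Gaussian integration gives $\mathbb E_{\mathbb Q}L^\ell\le e^{5/2}$.

Under $\mathbb Q$, the point $X_n$ is an isotropic Gaussian. Either its variance is at least $R^2$, or its mean is $X_0$, which is farther than $R$ from $\mathcal B$. In both cases its density on $\mathcal B$ is at most $CR^{-d}$. Hölder's inequality and $a/R\ge\epsilon^2$ give
$$\mathbb P(X_n\in\mathcal B)\le C(a/R)^{d(1-1/\ell)}\le C(a/R)^d.$$
A union bound gives $\mathbb P(\tau_{fosp}\le N)\le CN(a/R)^d\le C/\ell\le\frac14$. ∎

### B.2 The channel

**Construction.** Put
$$T=\delta^2/2,\qquad\theta=\kappa T/\epsilon^2,\qquad m_0=\ell^{10},\qquad m_1=\theta/\ell.$$
The hypotheses give $\ell^{12}/2\le\theta\le\epsilon^{-2}$. Hence $\Lambda=\log(m_1/m_0)$ lies in $[0,2\ell]$. Define
$$m(x)=m_0e^{\Lambda\sin^2x}.$$
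Then $|m'|\le2\ell m$, and $|m^{(j)}|\le C\ell^jm$ for $j\le5$.

Let $(x,y)\in\mathbb R\times\mathbb R^2$ be the first three coordinates of $(\epsilon/T)X$. Fix a smooth nondecreasing $\Phi$ with $\Phi(s)=s$ on $[0,1]$ that is constant on $[2,\infty)$. Take $X_0=0$ and
$$F(X)=\varphi(Tx)+TW(x,y),\qquad W(x,y)=\ell^3\,\Phi\Big(\frac{m(x)\|y\|^2}{2\ell^3}\Big).$$
Then $F\ge0$ and $F(X_0)=1$.

Where the argument of $\Phi$ is at most $2$, its derivatives of order $j\le3$ are bounded by $C(m/\ell^3)^{j/2}$. This uses $\ell\le(m/\ell^3)^{1/2}$. So $\|\nabla^jW\|\le Cm_1^{j/2}$ for $j=2,3$, and
$$\|\nabla^2F\|\le C\epsilon^2+C\frac{\epsilon^2}{T}m_1,\qquad\|\nabla^3F\|\le C\epsilon^3+C\frac{\epsilon^3}{T^2}m_1^{3/2}.$$
The first bound is at most one because $\epsilon^2m_1/T=\kappa/\ell$. If $\kappa=\sqrt\epsilon$, then $\epsilon^3/T^2=\theta^{-2}$, and the second bound is also at most one. This verifies the assumptions.

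Put $h_n=\eta_n\epsilon^2/T$. Then $h_nm\le1/\ell$ and $h_n\le\ell^{-11}$. In the region
$$\mathcal C=\{x\le1/(4T),\ m(x)\|y\|^2\le\ell^3\},$$
one step of SGLD, with $h=h_{n+1}$, reads
$$x^+=x+hb+\sqrt{2h}\,\zeta^x,\qquad y^+=(1-hm(x))y+\sqrt{2h}\,\zeta^y,\tag{B.1}$$
where $b=2-m'(x)\|y\|^2/2$ and $|b|\le2\ell^4$.

In $\mathcal C$, the first three coordinates of $\nabla F$ are $\epsilon(-b,my)$. If $m\|y\|\le1$, then $b\ge2-\ell/m_0>1$. So $\mathcal C$ contains no FOSP. Let $\sigma$ be the minimum of $N$ and the exit time from $\mathcal C$.

**Step 1: the iterates do not leave sideways.** Let $\mathcal E$ be the event that
$$\Big\|\sum_{j=i+1}^n\sqrt{h_j}\,\zeta_j\Big\|\le\ell\sqrt{h_{i+1:n}}\qquad\text{for all }0\le i<n\le N.$$
Then $\mathbb P(\mathcal E^c)\le CN^2e^{-\ell^2/4}\le\frac18$. Work on $\mathcal E$, and put $u_n=\sqrt{m(x_n)}\,\|y_n\|$.

Suppose $i<\sigma$ and $u_i\le6\ell$. Let $\mu=m(x_i)$, and let $i'$ be the first index with $\mu h_{i+1:i'}\ge4$. Then $\mu h_{i+1:i'}\le5$. For $i\le n\le i'\wedge\sigma$,
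$$|x_n-x_i|\le10\ell^4/\mu+\ell\sqrt{10/\mu}\le\ell^{-2},$$
so $m(x_n)/\mu\in[\frac12,2]$.

Unroll the recursion for $y$ in (B.1). The weights multiplying the noise increments lie in $[0,1]$ and are nondecreasing in time. Summation by parts therefore gives
$$\|y_n\|\le e^{-\mu h_{i+1:n}/2}\|y_i\|+\ell\sqrt{10/\mu}.$$
Thus $u_n\le13\ell$ on this interval, and $u_{i'}\le6\ell$ if $i'\le\sigma$. Starting from $u_0=0$, induction gives $u_n^2\le169\ell^2<\ell^3$ for all $n\le\sigma$. Hence
$$\mathbb P(\tau_{fosp}\le N)\le\tfrac18+\mathbb P\big(x_\sigma>1/(4T)\big).\tag{B.2}$$

**Step 2: a Lyapunov function.** Choose a smooth $\beta:[0,\pi]\to[0,1]$ supported in $(0,\pi/2)$, with $|\beta^{(j)}|\le C\ell^j$ for $j\le4$. Let it equal one on $[1/\ell,\pi/2-1/\ell]$ and be nonincreasing after that interval. Put $a(x)=e^{-2x}\beta(x)$ on $[0,\pi]$. Extend $a$ periodically to $x\ge0$ and by zero to $x<0$.

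We have $m'\ge0$ on $[0,\pi/2]$, and $m\le2m_0$ wherever $\beta'>0$. Therefore
$$am'\ge0,\qquad m(a'+2a)\le C\ell m_0.\tag{B.3}$$
Define
$$p(x)=\int_0^xm(s)a(s)\,ds,\qquad q(x)=\tfrac14a(x)m'(x),\qquad\mathcal V(x,y)=p(x)-q(x)\|y\|^2.$$

Fix a state in $\mathcal C$. The derivatives of $p$ and $q$ of orders one to four are bounded by $\ell^Cm$, and $m(x+s)\le m(x)e^{2\ell|s|}$. Taylor expansion with a fourth order remainder gives
$$\mathbb Ep(x^+)=p+h(bp'+p'')+O(h^2\ell^Cm),\qquad\mathbb Eq(x^+)=q+O(h\ell^Cm).$$
The variables $x^+$ and $y^+$ are independent, and
$$\mathbb E\|y^+\|^2=(1-hm)^2\|y\|^2+4h\le2\ell^3/m.$$
Using $hm\le1$, we obtain
$$\begin{aligned}\mathbb E\mathcal V(x^+,y^+)-\mathcal V(x,y)&=h\big[bp'+p''-4q+qm(2-hm)\|y\|^2\big]+O(h\ell^C)\\&=h\big[m(a'+2a)-hm^2q\|y\|^2\big]+O(h\ell^C).\end{aligned}$$
By (B.3), this is at most $h\ell^C$. Optional stopping gives $\mathbb E\mathcal V(x_\sigma,y_\sigma)\le\ell^Ch_{1:N}$.

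**Step 3: conclusion.** Let $\zeta_*=\max_{n\le N}\|\zeta_n\|$. The state at time $\sigma-1$ lies in $\mathcal C$, so (B.1) and $q\le\ell m$ give
$$q(x_\sigma)\|y_\sigma\|^2\le C\ell\,e^{\zeta_*/\ell}(\ell^3+\zeta_*^2).$$
Since $\log N\le4\ell$, the right side has expectation at most $\ell^C$. Hence $\mathbb Ep(x_\sigma)\le\ell^C(1+h_{1:N})$.

The function $p$ is nonnegative and nondecreasing. On $[\pi/2-2/\ell,\pi/2-1/\ell]$ we have $m\ge m_1/2$ and $a\ge e^{-\pi}$. So $p$ gains at least $cm_1/\ell$ in each period, and
$$p\big(1/(4T)\big)\ge\frac{cm_1}{T\ell}=\frac{c\kappa}{\epsilon^2\ell^2}.$$
By Markov's inequality and $h_{1:N}=2t\epsilon^2/\delta^2$,
$$\mathbb P\big(x_\sigma>1/(4T)\big)\le\ell^C\Big(\frac{\epsilon^2}{\kappa}+\frac{t\epsilon^4}{\kappa\delta^2}\Big).$$
This is at most $\frac18$ when $K$ is large enough. Together with (B.2), it proves (e) and completes the proof of Lemma 4.1. ∎
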